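\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{FGFRFT Error Bounds: A Short Proof via Positivity at the Spectral Point $\lambda=-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast graph fractional Fourier transform (FGFRFT) of Yan \emph{et al.} approximates a non-integer power $\alpha$ of a unitary graph Fourier transform matrix by a sinc series truncated at order $L$, with the eigenvalue $\lambda=-1$ handled separately. Its main guarantee is a pointwise error bound away from $\lambda=-1$, together with the resulting Frobenius-norm bound. The existing proof combines Dirichlet's convergence theorem with Abel-summation estimates for two conditionally convergent tails. We give a shorter proof that sums no infinite series. After multiplication by $1+\lambda$ and the addition of two monomials, the normalized error has nonnegative Fourier coefficients in the variable $-\lambda$. Its modulus is therefore largest at $\lambda=-1$, where its value is evident. This proves both bounds, with the original constants, for all real non-integer $\alpha$ with $|\alpha|<L+1$. Convergence of the sinc series away from $\lambda=-1$ follows as a consequence.
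\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} graph fractional Fourier transform (GFRFT) connects the vertex and spectral domains of a graph signal through fractional powers of the graph Fourier transform (GFT) matrix \cite{wang}. When the order is tuned or learned, these powers must be formed many times, so it is useful to express them through a fixed set of integer powers.

Camrud studied sinc-weighted sums of integer powers of a unitary operator for this kind of interpolation \cite{camrud}. Yan \emph{et al.} identified the failure of this expansion at the eigenvalue $\lambda=-1$, split off that eigenspace, and obtained the fast GFRFT (FGFRFT) \cite{yan}. Their main theorem is a pointwise bound on the scalar truncation error \cite[Thm.~1]{yan}, which yields a Frobenius-norm bound for the operator \cite[Thm.~2]{yan}. The proof first uses Dirichlet's convergence theorem to write the error as two infinite tails, and then estimates the tails through four lemmas built around Abel summation. Other known methods also apply. As a function of the order, the error is the truncation error of a sampling series, which has been bounded by contour integration \cite{yao} and by real-variable methods \cite{brown}. Sadov's estimate for the Lerch series, obtained from a Laplace integral, bounds the two tails with a smaller constant \cite{sadov}. Each of these routes still has to estimate an oscillatory tail or a contour integral.

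We avoid that estimate by using the excluded point $\lambda=-1$ itself. The factor $1+\lambda$ removes the jump of the error at this point, and it leaves only two Fourier coefficients of the wrong sign. Once these two are cancelled, we have a function whose modulus is largest at $\lambda=-1$. The factor $1+\lambda$ vanishes there, so the maximum can be read off.

This paper makes two contributions.
\begin{itemize}
\item We prove the pointwise bound of \cite{yan} by one sign check and one evaluation, for real non-integer orders with $|\alpha|<L+1$. This includes the range $|\alpha|<L$ stated in \cite{yan}. The only auxiliary result is a standard positivity lemma, whose short proof is included.
\item For unitary GFT matrices and the same orders, we deduce the Frobenius-norm bound directly from the definitions. The infinite spectral-splitting identity of \cite{yan} then becomes a consequence of the bound.
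\end{itemize}

Section~II fixes the definitions, and Section~III contains the complete proof. Section~IV compares it with earlier arguments and credits its classical ingredients. Section~V concludes.

\textit{Notation}: We write $j=\sqrt{-1}$. Matrices are set in bold capitals, $\mathbf I$ is the identity, $(\cdot)^H$ is the conjugate transpose, and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $\alpha\in\mathbb R\setminus\mathbb Z$, and $L\ge0$ is an integer.

\section{Preliminaries}

\subsection{Graph Fractional Fourier Transform}

A unitary GFT matrix $\mathbf F_G\in\mathbb C^{N\times N}$ can be written as
\begin{equation}
\mathbf F_G=\mathbf V\,\mathrm{diag}\bigl(e^{j\theta_1},\dots,e^{j\theta_N}\bigr)\mathbf V^H
\end{equation}
with $\mathbf V$ unitary and $\theta_k\in(-\pi,\pi]$. The GFRFT matrix of order $\alpha$ is the principal power
\begin{equation}\label{eq:gfrft}
\mathbf F_G^\alpha=\mathbf V\,\mathrm{diag}\bigl(e^{j\alpha\theta_1},\dots,e^{j\alpha\theta_N}\bigr)\mathbf V^H .
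\end{equation}

\subsection{Fourier Coefficients}

For a continuous function $h$ on $[-\pi,\pi]$ and $n\in\mathbb Z$, put
\begin{equation}
\widehat h(n)=\frac1{2\pi}\int_{-\pi}^{\pi}h(\theta)e^{-jn\theta}\,d\theta .
\end{equation}
Direct integration shows that the coefficients of $e^{j\alpha\theta}$ are
\begin{equation}\label{eq:cn}
c_n(\alpha)=\frac{(-1)^n s}{\alpha-n},\qquad s=\frac{\sin(\pi\alpha)}{\pi}\ne0 .
\end{equation}
The scalar truncation error is
\begin{equation}\label{eq:R}
R_L(\theta)=e^{j\alpha\theta}-\sum_{n=-L}^{L}c_n(\alpha)e^{jn\theta},\qquad \theta\in[-\pi,\pi].
\end{equation}
By orthogonality, $\widehat{R_L}(n)$ equals $0$ for $|n|\le L$ and $c_n(\alpha)$ for $|n|>L$.

\subsection{FGFRFT Operator}

Let $\mathcal I_{-1}=\{k:\theta_k=\pi\}$, and let $r_{-1}$ be its cardinality. Write $\mathbf P_{-1}$ for the orthogonal projector onto $\ker(\mathbf I+\mathbf F_G)$, and set $\mathbf P_c=\mathbf I-\mathbf P_{-1}$.

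\begin{definition}[FGFRFT operator \cite{yan}]
The FGFRFT operator with truncation order $L$ is
\begin{equation}\label{eq:Q}
\mathbf Q_L^\alpha=e^{j\pi\alpha}\mathbf P_{-1}+\sum_{n=-L}^{L}c_n(\alpha)\mathbf F_G^n\mathbf P_c ,
\end{equation}
and its error is $\mathbf E_L=\mathbf F_G^\alpha-\mathbf Q_L^\alpha$.
\end{definition}

\section{Approximation Error Analysis}

\subsection{Auxiliary Result}

A continuous periodic function with nonnegative Fourier coefficients has its largest modulus at the origin. We need this standard fact translated by $\pi$, and we give the usual proof by Fej\'er means (see \cite[Ch.~I]{katz} for background).

\begin{lemma}[Positivity]\label{lem:pos}
Let $p:[-\pi,\pi]\to\mathbb C$ be continuous with $p(-\pi)=p(\pi)$. If $(-1)^n\widehat p(n)\ge0$ for all $n\in\mathbb Z$, then $|p(\theta)|\le p(\pi)$ for all $\theta$.
\end{lemma}

\begin{proof}
Extend $p$ periodically, and let $p_m$ be its convolution with $K_m(t)=\frac1m\bigl|\sum_{k=0}^{m-1}e^{jkt}\bigr|^2$:
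\begin{equation}
\begin{aligned}
p_m(\theta)&=\frac1{2\pi}\int_{-\pi}^{\pi}p(\theta-t)K_m(t)\,dt\\
&=\sum_{|n|<m}\Bigl(1-\frac{|n|}{m}\Bigr)\widehat p(n)e^{jn\theta}.
\end{aligned}
\end{equation}
Every term of this finite sum is nonnegative at $\theta=\pi$, so $|p_m(\theta)|\le p_m(\pi)$. The kernel $K_m$ is nonnegative, has mean $1$, and is at most $1/(m\sin^2(\delta/2))$ when $0<\delta\le|t|\le\pi$. Continuity of $p$ therefore gives $p_m(\theta)\to p(\theta)$ for every $\theta$, and the inequality passes to the limit.
\end{proof}

\subsection{Pointwise Error Bound}

\begin{theorem}[Pointwise error bound]\label{thm:point}
Suppose that $\alpha\in\mathbb R\setminus\mathbb Z$ and $|\alpha|<L+1$. For all $\theta\in(-\pi,\pi)$,
\begin{equation}\label{eq:point}
\begin{aligned}
|R_L(\theta)|
&\le\frac{|\sin(\pi\alpha)|}{\pi\cos(\theta/2)}
\left(\frac1{L+1-\alpha}+\frac1{L+1+\alpha}\right)\\
&=\frac{2(L+1)|\sin(\pi\alpha)|}{\pi\cos(\theta/2)\bigl((L+1)^2-\alpha^2\bigr)} .
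\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Put $w=-e^{j\theta}$, $a=1/(L+1-\alpha)>0$ and $b=1/(L+1+\alpha)>0$, and consider the continuous function
\begin{equation}\label{eq:p}
p(\theta)=(1-w)\frac{R_L(\theta)}{s}+a\,w^{L+1}+b\,w^{-L}.
\end{equation}

\textit{Step 1: signs.}
Call $(-1)^n\widehat h(n)$ the coefficient of $w^n$ in $h$. By \eqref{eq:cn}, the coefficient $\rho_n$ of $w^n$ in $R_L/s$ is $0$ for $|n|\le L$ and $1/(\alpha-n)$ otherwise. Multiplication by $w$ shifts the index by one, so the coefficient of $w^n$ in $(1-w)R_L/s$ is
\begin{equation}
\rho_n-\rho_{n-1}=
\begin{cases}
-a, & n=L+1,\\
-b, & n=-L,\\
0, & -L<n\le L,\\[2pt]
\dfrac1{(\alpha-n)(\alpha-n+1)}, & \text{otherwise}.
\end{cases}
\end{equation}
The last entry is positive, since both factors are negative for $n\ge L+2$ and both are positive for $n\le-L-1$. The two monomials in \eqref{eq:p} cancel the first two entries. Hence $(-1)^n\widehat p(n)\ge0$ for all $n$.

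\textit{Step 2: evaluation.}
At $\theta=\pm\pi$ we have $w=1$, so $p(\pm\pi)=a+b$. Lemma~\ref{lem:pos} gives $|p(\theta)|\le a+b$. Since $|1-w|=2\cos(\theta/2)$, it follows from \eqref{eq:p} that
\begin{equation}
2\cos(\theta/2)\,\frac{|R_L(\theta)|}{|s|}\le|p(\theta)|+a+b\le2(a+b).
\end{equation}
This is \eqref{eq:point}.
\end{proof}

\subsection{Matrix Approximation Error Bound}

If $r_{-1}=N$, then $\mathbf P_c=\mathbf 0$ and $\mathbf E_L=\mathbf 0$. Otherwise, set
\begin{equation}
\cos_{c,\min}=\min_{k\notin\mathcal I_{-1}}\cos(\theta_k/2)>0 .
\end{equation}

\begin{theorem}[Frobenius-norm error bound]\label{thm:frob}
Suppose that $\mathbf F_G$ is unitary with $r_{-1}<N$, that $\alpha\in\mathbb R\setminus\mathbb Z$, and that $|\alpha|<L+1$. Then
\begin{align}
\|\mathbf E_L\|_F
&=\Biggl(\sum_{k\notin\mathcal I_{-1}}|R_L(\theta_k)|^2\Biggr)^{1/2}\label{eq:f1}\\
&\le\frac{2(L+1)|\sin(\pi\alpha)|}{\pi\bigl((L+1)^2-\alpha^2\bigr)}
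\Biggl(\sum_{k\notin\mathcal I_{-1}}\frac1{\cos^2(\theta_k/2)}\Biggr)^{1/2}\label{eq:f2}\\
&\le\frac{2(L+1)\sqrt{N-r_{-1}}\,|\sin(\pi\alpha)|}{\pi\cos_{c,\min}\bigl((L+1)^2-\alpha^2\bigr)} .\label{eq:f3}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:gfrft}, \eqref{eq:R} and \eqref{eq:Q}, the matrix $\mathbf V^H\mathbf E_L\mathbf V$ is diagonal. Its $k$th entry is $0$ for $k\in\mathcal I_{-1}$ and $R_L(\theta_k)$ otherwise. Unitary invariance of the norm gives \eqref{eq:f1}, and Theorem~\ref{thm:point} gives \eqref{eq:f2}. Each of the $N-r_{-1}$ summands in \eqref{eq:f2} is at most $1/\cos_{c,\min}^2$, which gives \eqref{eq:f3}.
\end{proof}

\begin{remark}[Exact spectral splitting]\label{rem:split}
Convergence of the sinc series was not used above. For fixed $\alpha\in\mathbb R\setminus\mathbb Z$, letting $L\to\infty$ in Theorem~\ref{thm:point} proves that its symmetric partial sums converge to $e^{j\alpha\theta}$ on $(-\pi,\pi)$. Likewise, Theorem~\ref{thm:frob} gives
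\begin{equation}
\mathbf F_G^\alpha=e^{j\pi\alpha}\mathbf P_{-1}+\lim_{L\to\infty}\sum_{n=-L}^{L}c_n(\alpha)\mathbf F_G^n\mathbf P_c ,
\end{equation}
which is the representation in \cite[Prop.~1]{yan}.
\end{remark}

\section{Comparison With Earlier Arguments}

\subsection{Required Steps}

Table~\ref{tab:compare} lists what each route to \eqref{eq:point} requires. The first two routes solve two separate problems: they identify the error with a pair of conditionally convergent series, and then they bound those series. In the present proof both problems disappear. We use only the signs of the Fourier coefficients, and the constant is the value of \eqref{eq:p} at one point. The sole limiting argument is the averaging of a continuous function against a positive kernel in Lemma~\ref{lem:pos}, which contains no information about $\alpha$, $L$ or the rate.

\begin{table}[htbp]
\centering
\caption{Ingredients of the routes to the pointwise bound}
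\label{tab:compare}
\footnotesize
\begin{tabular}{@{}p{0.19\linewidth}p{0.28\linewidth}p{0.42\linewidth}@{}}
\toprule
\textbf{Route} & \textbf{Analytic input} & \textbf{Remaining work}\\
\midrule
Abel summation \cite{yan} & Dirichlet's convergence theorem & Summation formula, Dirichlet's test, Abel's inequality and a geometric-sum bound, applied to two tails\\
\midrule
Laplace integral, using \cite{sadov} & Dirichlet's convergence theorem & Exchange of a conditionally convergent sum with an integral, and a bound on that integral, applied to two tails\\
\midrule
Contour integral \cite{yao} & Residue theorem & Choice of contour, passage to the limit, and estimates of the side integrals\\
\midrule
This paper & Lemma~\ref{lem:pos} & One sign check and one evaluation\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Constants and Hypotheses}

The constants in Theorems~\ref{thm:point} and~\ref{thm:frob} are exactly those of \cite{yan}, and they are not optimal. For $L>|\alpha|$, Dirichlet's theorem and \cite[Eq.~(4.6)]{sadov} allow the denominators $L+1\mp\alpha$ in \eqref{eq:point} to be replaced by $2L+1\mp2\alpha$. The gain here is the simplicity of the proof. Our hypothesis $|\alpha|<L+1$ is slightly weaker than the one stated in \cite{yan}, although the argument there also works under it.

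\subsection{Origin of the Ingredients}

The individual devices are classical. Lemma~\ref{lem:pos} is the basic inequality for positive-definite functions. Multiplying by $1-w$ to take differences of coefficients is the algebraic step behind summation by parts, and Chernoff divides by the analogous factor in his proof of pointwise convergence of Fourier series \cite{chernoff}. Finding the total of a family of positive weights from one special value, without adding them, is familiar from M.~Riesz's proof of Bernstein's inequality \cite{riesz}. What this paper adds is the auxiliary function \eqref{eq:p}, in which the single factor $1-w$ provides the periodic continuity, the signs and the maximum value together. We are not aware of an earlier proof of \eqref{eq:point} along these lines.

\section{Conclusion}

For unitary GFT matrices and real non-integer orders with $|\alpha|<L+1$, the pointwise and Frobenius-norm error bounds of the FGFRFT follow from the nonnegativity of the coefficients of one explicit function. The point $\lambda=-1$, where the sinc expansion fails, is also the point at which the constant in the bound is read off. The unitarity, additivity and reconstruction estimates of \cite{yan} are expressed through Frobenius-norm truncation errors, so Theorem~\ref{thm:frob} can be inserted into them without change.

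\end{document}
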